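# Identifiability and minimax rates for the ruin probability in renewal risk models observed at low frequency

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Sparre Andersen risk model, with each claim allowed to depend on the preceding waiting time, when the surplus is recorded only at times $0,\Delta,\dots,n\Delta$. The portfolio is in equilibrium, the premium rate is known, and the waiting times are non-lattice with finite mean. We prove that for every $\Delta>0$ such records identify the joint law of waiting time and claim size, provided one of the two has an exponential moment. Among models in which they are independent, no exponential moment is needed. Over classes of exponentially bounded densities with a positive safety loading, a minimum distance estimator of the ruin probability has uniform error of order at most $\{\log(2+\Delta/\log n)/\log n\}^{1/2}$ for all $\Delta\ge1$. For large enough classes this rate, capped at one, is minimax once $\Delta$ exceeds a constant multiple of $\log n$. For fixed $\Delta$, the minimax risk over those classes lies between $(\log\log n/\log n)^3$ and $(\log n)^{-1/2}$, up to constants.

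*Keywords:* Sparre Andersen model, Ruin probability, Low-frequency observation, Identifiability, Minimax rate.

## 1. Introduction

Ruin theory has two standard descriptions of an insurer's claims. One is the compound Poisson model with its Lévy extensions. The other is the renewal model of Sparre Andersen (1957), in which the waiting times have an arbitrary law. The renewal model also allows a claim to depend on the waiting time before it, as in Albrecher and Teugels (2006) and Boudreault et al. (2006). Both are treated in Asmussen and Albrecher (2010).

When individual claims are recorded, the ruin probability can be estimated by plug-in methods. See Frees (1986), Hipp (1989) and, for the renewal model in its queueing form, Pitts (1994). Zhang and Yang (2014) observed that often only periodic book values of the surplus are available. They constructed an estimator from such data for spectrally negative Lévy models, with a polynomial rate in the compound Poisson case. Like Buchmann and Grübel (2003) and Neumann and Reiß (2009), they use the fact that the increments are i.i.d. and that their characteristic function reveals the Lévy exponent.

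This approach is unavailable for renewal arrivals. The increments are dependent, and each hides an unknown number of claims at unknown dates. Earlier work restricts the problem. Bøgsted and Pitts (2010) take the law of the number of claims as known. Duval (2013) lets the sampling interval tend to zero. Comte and Duval (2018) observe the counts, and use either a small sampling interval or a "dead-zone" condition on the waiting times. We know of no published result showing that book data at an arbitrary fixed interval determine the nonparametric renewal model or its ruin probability. That is the question treated here.

Let $(T,Y),(T_1,Y_1),\dots$ be i.i.d. with law $P$ on $(0,\infty)^2$ and $\mu=\mathbb ET<\infty$. The claim $Y_j$ arrives at the end of the waiting time $T_j$. With premium rate $c>0$ and capital $u\ge0$ just after a claim, the ruin probability is

$$\psi(u)=\mathbb P(S^*>u),\qquad S^*=\max_{k\ge0}S_k,\qquad S_k=\sum_{j=1}^k(Y_j-cT_j).$$

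The data come from a portfolio in equilibrium, that is, from the stationary version of the claims process. Write $V(I)$ for the total amount and $N(I)$ for the number of claims in a time interval $I$. We observe only the increments of the surplus,

$$Z_k=c\Delta-V((k-1)\Delta,k\Delta],\qquad k=1,\dots,n.$$

The rate $c$ is known, except in Remark 2. We call $P$ *non-lattice* if $T$ is not concentrated on the multiples of a single number. Put

$$r(n,\Delta)=\min\left\{1,\ \left(\frac{\log(2+\Delta/\log n)}{\log n}\right)^{1/2}\right\}.$$

There are three main results.

- **Identifiability (Theorem 1).** For every $\Delta>0$, the law of $(Z_k)$ determines $P$ among all non-lattice laws if $T$ or $Y$ has an exponential moment. Among non-lattice laws with $T$ and $Y$ independent, it determines $P$ under the sole condition $\mu<\infty$.
- **Upper bound (Theorem 2).** Over a class of exponentially bounded densities with a positive safety loading, $\psi$ can be estimated uniformly in $u$ at rate $r(n,\Delta)$, for all $\Delta\ge1$.
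- **Lower bounds (Theorem 3).** If the class is large enough, $r(n,\Delta)$ is the minimax rate for $\Delta\ge C_0\log n$. For fixed $\Delta$, no estimator beats $(\log\log n/\log n)^3$, so polynomial rates are lost along with the Poisson assumption. The exact power of $\log n$ for fixed $\Delta$ is left open.

The key is a formula for two adjacent long blocks of data. The exponential growth rate of the Laplace transform of one block is classical (see Glynn and Whitt, 1994), and it only gives a curve on which the Laplace transform of $(T,Y)$ equals one. Two adjacent blocks, however, remain coupled through the waiting time that straddles their common boundary. This coupling reveals the transform off the curve, in a form suited to Spitzer's identity.

Section 2 derives the formula, proves identifiability and defines the estimator. Section 3 gives its convergence rate, and Section 4 the lower bounds. The standard results that we use are stated in Appendix A.

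## 2. The estimator

We write $x\lesssim y$ if $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$. The positive constants $C$ and $\kappa$ may change from line to line.

### 2.1. Laplace transform of two adjacent blocks

Define

$$\Phi(q,\theta)=\mathbb Ee^{-qT-\theta Y},\qquad M_\tau(\theta,\theta')=\mathbb E\exp\{-\theta V(-\tau,0]-\theta'V(0,\tau]\}.$$

For $\tau\in\Delta\mathbb N$, the function $M_\tau$ is determined by the law of the data.

Let $-A\le0<R$ be the claim epochs on either side of the origin, and let $Y_0$ be the claim at $R$. In equilibrium,

$$\mathbb Eh(A,R,Y_0)=\frac1\mu\,\mathbb E\int_0^Th(a,T-a,Y)\,da \tag{2.1}$$

for $h\ge0$. The earlier and later pairs are i.i.d. with law $P$ and are independent of $(A,R,Y_0)$.

We use one of the following conditions, for some $\gamma>0$.

**(E.1)** $\mathbb Ee^{\gamma T}<\infty$. In this case put $J=(0,\theta_0)$, with $\theta_0>0$ so small that $\Phi(-\gamma/2,\theta_0)>1$.

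**(E.2)** $\mathbb Ee^{\gamma Y}<\infty$. In this case put $J=(-\gamma,0)$.

For $\theta\in J\cup\{0\}$ the equation $\Phi(q,\theta)=1$ has a unique real root $q=\Lambda(\theta)$. The function $\Lambda$ is continuous and strictly decreasing, with $\Lambda(0)=0$. On $J$ its values lie in $(-\gamma/2,0)$ under (E.1), and in $(0,\infty)$ under (E.2). Set

$$\Xi(q,\theta)=\frac{\mu\,(1-\Phi(q,\theta))}{(1-\Phi(q,0))(1-\Phi(0,\theta))}. \tag{2.2}$$

**Lemma 1.** *Let $P$ be non-lattice and satisfy (E.1) or (E.2). Let $\theta,\theta'\in J\cup\{0\}$, $q=\Lambda(\theta)$ and $q'=\Lambda(\theta')$. Then $M_\tau(\theta,\theta')$ is finite, and there are positive functions $v,w$ with $v(0)=w(0)=1$ such that*

$$\lim_{\tau\to\infty}e^{-\tau(q+q')}M_\tau(\theta,\theta')=\frac{v(\theta)w(\theta')B(\theta,\theta')}{\mu}, \tag{2.3}$$

*where $B(\theta,\theta')=\mathbb E\big[e^{-\theta'Y}\int_0^Te^{-qa-q'(T-a)}da\big]$. Consequently the limit*

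$$\Gamma(\theta,\theta')=\lim_{\tau\to\infty}\frac{M_\tau(\theta,\theta')}{M_\tau(\theta,0)M_\tau(0,\theta')}$$

*exists, and for $\theta,\theta'\in J$,*

$$\Xi(q,\theta')=\Big(\frac1q-\frac1{q'}\Big)\Gamma(\theta,\theta'). \tag{2.4}$$

**Proof.** Let $\bar T_j=T_1+\dots+T_j$ and

$$v_\theta(s)=\mathbb E\exp\Big(-\theta\sum_{j\ge1}Y_j\mathbf 1_{\{\bar T_{j-1}<s\}}\Big),\qquad w_\theta(s)=\mathbb E\exp\Big(-\theta\sum_{j\ge1}Y_j\mathbf 1_{\{\bar T_j\le s\}}\Big).$$

These describe the claims met when moving backwards and forwards from a claim epoch. By (2.1), with $r=T-a$,

$$M_\tau(\theta,\theta')=\frac1\mu\mathbb E\int_0^Tv_\theta(\tau-a)\big[\mathbf 1_{\{r>\tau\}}+\mathbf 1_{\{r\le\tau\}}e^{-\theta'Y}w_{\theta'}(\tau-r)\big]da. \tag{2.5}$$

Let $\theta\in J$. Under the probability measure $e^{-qt-\theta y}P(dt,dy)$, the waiting time is non-lattice with a finite mean $\mu_\theta$. Let $U_\theta$ be its renewal measure. Summing over the number of claims gives, for $s>0$,

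$$e^{-qs}v_\theta(s)=U_\theta*z_1(s),\qquad e^{-qs}w_\theta(s)=U_\theta*z_2(s), \tag{2.6}$$

where

$$z_1(s)=e^{-qs}\mathbb E[e^{-\theta Y};T\ge s]\mathbf 1_{\{s>0\}},\qquad z_2(s)=e^{-qs}\mathbb P(T>s)\mathbf 1_{\{s\ge0\}}.$$

Both functions are almost everywhere continuous and decay exponentially. By the key renewal theorem, the expressions in (2.6) are bounded and converge to $v(\theta)=\int z_1/\mu_\theta$ and $w(\theta)=\int z_2/\mu_\theta$. For $\theta=0$ they are identically one.

Multiply (2.5) by $e^{-\tau(q+q')}$. The integrand tends to $v(\theta)w(\theta')e^{-\theta'Y-qa-q'r}$. Under (E.1) it is at most $Ce^{-qa-q'r}\le Ce^{\gamma T/2}$. Under (E.2) it is at most $C(1+e^{-\theta'Y-q'r})$, where $q'>0$ unless $\theta'=0$. These bounds are integrable, so (2.3) follows by dominated convergence.

For $\theta\ne\theta'$, integration and $\Phi(q',\theta')=1$ give

$$B(\theta,\theta')=\frac{1-\Phi(q,\theta')}{q-q'}.$$

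Inserting this in $\Gamma=\mu B(\theta,\theta')/(B(\theta,0)B(0,\theta'))$ proves (2.4). For $\theta=\theta'$ both sides of (2.4) vanish. $\square$

### 2.2. Identifiability

For two laws $P_1,P_2$, the equation $\Xi_1=\Xi_2$ amounts to the vanishing of

$$\begin{aligned}D(q,\theta)={}&\mu_1(1-\Phi_1(q,\theta))(1-\Phi_2(q,0))(1-\Phi_2(0,\theta))\\&-\mu_2(1-\Phi_2(q,\theta))(1-\Phi_1(q,0))(1-\Phi_1(0,\theta)).\end{aligned}\tag{2.7}$$

**Theorem 1.** *Fix $\Delta>0$. Let $P_1$ and $P_2$ be non-lattice laws with finite mean waiting times that give $(Z_k)_{k\ge1}$ the same law. Then $P_1=P_2$ in each of the following cases.*

(1) *$P_1$ satisfies (E.1) or (E.2).*

(2) *$T$ and $Y$ are independent under both $P_1$ and $P_2$.*

**Proof.** (1) We first show that $P_2$ satisfies the same condition as $P_1$, possibly with a smaller $\gamma$. The probability

$$\mathbb P(V(0,k\Delta]=0)=\mu^{-1}\int_{k\Delta}^\infty\mathbb P(T>s)\,ds$$

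decays exponentially in $k$ exactly when $T$ has an exponential moment. This transfers (E.1). If $P_1$ satisfies (E.2), then $\mathbb Ee^{\gamma'V(0,\Delta]}<\infty$ for $0<\gamma'<\gamma$, by Lemma 1. The inequality $e^{\sum x_j}-1\ge\sum(e^{x_j}-1)$ for $x_j\ge0$ and Campbell's formula give

$$\mathbb Ee^{\gamma'V(0,\Delta]}-1\ge\frac\Delta\mu\,(\mathbb Ee^{\gamma'Y}-1).$$

This transfers (E.2). We may therefore use a common interval $J$.

Let $\tau\to\infty$ through $\Delta\mathbb N$. Since $\Lambda(\theta)=\lim\tau^{-1}\log M_\tau(\theta,0)$, the two models have the same $\Lambda$, and they also have the same $\Gamma$. By (2.4), $D$ vanishes on the open rectangle $\Lambda(J)\times J$.

The function $D$ is analytic on $\{\operatorname{Re}q>-\gamma,\ \operatorname{Re}\theta>0\}$ under (E.1), and on $\{\operatorname{Re}q>0,\ \operatorname{Re}\theta>-\gamma\}$ under (E.2). It therefore vanishes identically, and $\Xi_1=\Xi_2$ on $(0,\infty)^2$. Because $T,Y>0$, the transform $\Phi$ tends to zero when either argument tends to $\infty$. Hence

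$$1-\Phi(q,\theta)=\frac{\Xi(q,\theta)\,\Xi(\infty,\infty)}{\Xi(q,\infty)\,\Xi(\infty,\theta)},$$

and $\Phi_1=\Phi_2$.

(2) Let $\tilde f_j$ and $\tilde g_j$ be the Laplace transforms of $T$ and $Y$ under $P_j$. Put

$$G_{j,\tau}(z,z')=\mathbb E_j\,z^{N(-\tau,0]}\,z'^{\,N(0,\tau]},\qquad p_j(z)=G_{j,\Delta}(z,1).$$

Up to the substitution $z=e^{-\theta}$, the function $G_{j,\tau}$ is the transform $M_\tau$ of the model with unit claims. That model satisfies (E.2) for every $\gamma$, so $G_{j,\tau}$ is entire.

We have $p_1(0)=p_2(0)=\mathbb P(V(0,\Delta]=0)$. Also $p_j'>0$ on $(0,\infty)$ and $p_j(\infty)=\infty$. Thus $h=p_2^{-1}\circ p_1$ is a real-analytic increasing bijection of $(0,\infty)$ with $h(1)=1$.

By independence, $M_\tau(\theta,\theta')=G_{j,\tau}(\tilde g_j(\theta),\tilde g_j(\theta'))$ for $\theta,\theta'\ge0$. Taking $\tau=\Delta$ and $\theta'=0$ gives $\tilde g_2=h\circ\tilde g_1$. For $\tau\in\Delta\mathbb N$ it follows that

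$$G_{1,\tau}(z,z')=G_{2,\tau}(h(z),h(z')),$$

first on $(0,1)^2$ and then, by analyticity, on $(0,\infty)^2$.

Now apply Lemma 1 to the two models with unit claims, for $z,z'>1$. The root $q$ of $z\tilde f_1(q)=1$ is also the root of $h(z)\tilde f_2(q)=1$, and it ranges over $(0,\infty)$. Formula (2.4) then gives

$$\mu_1\Big[\frac{\tilde f_1(q)}{1-\tilde f_1(q)}+\frac1{1-z'}\Big]=\mu_2\Big[\frac{\tilde f_2(q)}{1-\tilde f_2(q)}+\frac1{1-h(z')}\Big],\qquad q>0,\ z'>1.$$

Letting $q\to\infty$ shows that $h(z)=1+(\mu_2/\mu_1)(z-1)$ for $z>1$, and hence for all $z>0$. Since $h(0+)=0$, we get $\mu_1=\mu_2$ and $h(z)=z$. Therefore $\tilde g_1=\tilde g_2$ and $\tilde f_1=\tilde f_2$. $\square$

**Remark 1.** The non-lattice assumption cannot be dropped. Take a compound Poisson model with exponential claims. Build a second model with geometric waiting times on $\Delta\mathbb N$, whose claims are the nonzero period totals of the first. In equilibrium the two models produce the same data. The second has a smaller ruin probability, since it registers ruin only at the ends of periods.

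**Remark 2.** If $\mathbb P(T>\Delta)>0$ in both models, Theorem 1 extends to an unknown premium rate and an independent Brownian perturbation of unknown variance $\sigma^2$. Indeed, as $\theta\to\infty$,

$$\log\mathbb Ee^{\theta Z_1}=\tfrac12\sigma^2\Delta\theta^2+c\Delta\theta+\log\mathbb P(R>\Delta)+o(1),$$

which identifies $\sigma^2$ and $c$. Dividing the joint characteristic functions by their Gaussian factors reduces the problem to Theorem 1.

### 2.3. Constructing an estimator

Let $\Delta\ge1$, and let $\mathcal P$ be the class of laws specified in Section 3. Put $k=\lceil\Delta^{-1}\log n\rceil$ and $\tau=k\Delta$, so that

$$\log n\le\tau\le\Delta+\log n. \tag{2.8}$$

The block totals $V_i=V((i-1)\tau,i\tau]$, for $i\le m=\lfloor n/k\rfloor$, are observable. Define

$$\widehat M_\tau(\theta,\theta')=\frac1{m-1}\sum_{i=1}^{m-1}e^{-\theta V_i-\theta'V_{i+1}}. \tag{2.9}$$

Let $\mathcal G$ consist of $\lceil n^{1/8}\rceil+1$ equally spaced points of $[0,\tau^{-1}\log n]$, including the endpoints. For a candidate law $Q$ set

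$$\delta_n(Q)=\max_{\theta,\theta'\in\mathcal G}|\widehat M_\tau(\theta,\theta')-M^Q_\tau(\theta,\theta')|.$$

Choose $\widehat P\in\mathcal P$ with $\delta_n(\widehat P)\le\inf_{\mathcal P}\delta_n+1/n$. The choice can be made measurably from a countable subset of $\mathcal P$, since $\delta_n(Q)$ depends on finitely many values of $M_\tau^Q$. The estimator $\widehat\psi$ is the ruin probability of $\widehat P$. We study its statistical accuracy and make no claim about its computational cost.

## 3. Conditions and convergence rates

For $b,\gamma,\eta>0$, let $\mathcal P=\mathcal P(b,\gamma,\eta)$ be the class of laws with a density $p$ such that

$$p(t,y)\le be^{-\gamma(t+y)},\qquad\mathbb E(cT-Y)\ge\eta. \tag{3.1}$$

Neither smoothness nor independence is assumed. Constants in this section depend only on $b,\gamma,\eta$ and $c$. The restriction $\Delta\ge1$ only fixes the unit of time.

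**Example 1.** Every model with independent phase-type waiting times and claims and a positive safety loading belongs to such a class. This includes the classical model with exponential claims.

**Example 2.** The same is true when the two phase-type laws are joined by any copula with a bounded density.

On $\mathcal P$ we have $\mathbb ET\asymp\mathbb EY\asymp1$. Condition (E.1) holds with $\gamma/2$ in place of $\gamma$. By Jensen's inequality there is one $\theta_0$ for which $-\gamma/4\le\Lambda\le0$ on $[0,\theta_0]$ throughout the class. The tilted densities $e^{-\Lambda(\theta)t-\theta y}p(t,y)$ are then at most $be^{-\gamma(t+y)/2}$. Since $-d\Lambda/d\theta$ is the ratio of the tilted means of $Y$ and $T$,

$$-d\Lambda/d\theta\asymp1\quad\text{on }[0,\theta_0]. \tag{3.2}$$

We need two lemmas. The first is a uniform version of a theorem of Stone (1965).

**Lemma 2.** *Let $f$ be a probability density on $(0,\infty)$ with mean $\mu_f$ and $f(t)\le b'e^{-\gamma't}$. Its renewal density $u_f=\sum_{j\ge1}f^{*j}$ satisfies $|u_f(t)-1/\mu_f|\le Ce^{-\kappa t}$, where $C$ and $\kappa$ depend only on $b'$ and $\gamma'$.*

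**Proof.** The first two derivatives of the Laplace transform $\tilde f$ are bounded on $\operatorname{Re}q\ge-\gamma'/2$, and $\mu_f\ge1/(2b')$. Hence there is $\delta>0$ such that $|1-\tilde f(q)|\ge\mu_f|q|/2$ for $|q|\le2\delta$.

For real $|s|\ge\delta$,

$$1-\operatorname{Re}\tilde f(is)=\int(1-\cos st)f(t)\,dt\gtrsim1.$$

This holds because $f$ is bounded and has uniformly small tails, while the set $\{t\le t_0:1-\cos st\le\varepsilon\}$ has measure $O(\sqrt\varepsilon)$ for fixed $t_0$, uniformly in $|s|\ge\delta$.

By the bound on $\tilde f'$, there is therefore $\kappa>0$ such that $0$ is the only zero of $1-\tilde f$ in $\operatorname{Re}q\ge-\kappa$, and $|1-\tilde f|\gtrsim1$ on $\operatorname{Re}q=-\kappa$.

The function $u_f-f$ has transform $\tilde f^2/(1-\tilde f)$. Move its inversion contour from $\operatorname{Re}q=1$ to $\operatorname{Re}q=-\kappa$. The horizontal segments vanish by the Riemann–Lebesgue lemma, the residue at $0$ is $1/\mu_f$, and the remaining integral is $O(e^{-\kappa t})$ by Plancherel's identity. $\square$

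**Lemma 3.** *The following hold uniformly over $P\in\mathcal P$.*

(1) *For $\theta,\theta'\in[0,\theta_0]$, the limit in (2.3) is $\asymp1$ and is reached with error $O(e^{-\kappa\tau})$.*

(2) *Let $H_1,H_2\in[0,1]$ be functions of the claims up to time $0$ and after time $s\ge0$, respectively. Then $|\operatorname{Cov}(H_1,H_2)|\lesssim e^{-\kappa s}$.*

**Proof.** (1) The formulas in Lemma 1 and the bound (3.1) give $v,w,B\asymp1$. In (2.6) we have $z_1(s),z_2(s)\lesssim e^{-\gamma s/2}$. By Lemma 2, both expressions in (2.6) are within $O(e^{-\kappa s})$ of their limits.

Multiply (2.5) by $e^{-\tau(q+q')}$ and split according to the size of $T$. On $\{T\le\tau/2\}$ the integrand differs from its limit by $O(e^{-\kappa\tau}e^{\gamma T/4})$. The complement contributes at most $C\,\mathbb E[Te^{\gamma T/4};T>\tau/2]\lesssim e^{-\kappa\tau}$.

(2) Consider a process started at a claim epoch, and let $u_f$ be the renewal density of $T$. At time $s$, its age, residual time and next claim have density $u_f(s-a)p(a+r,y)$ on $\{a<s\}$. The remaining mass is $\mathbb P(T>s)$. The equilibrium density is $p(a+r,y)/\mu$. By Lemma 2, the two laws are within $O(e^{-\kappa s})$ in total variation, and so are the laws of the claims after time $s$.

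Now condition the stationary process on its past and on $(R,Y_0)$. The conditional mean of $H_2$ differs from $\mathbb EH_2$ by $O(e^{-\kappa(s-R)})$. Finally, $\mathbb Ee^{\kappa R}\lesssim1$ for small $\kappa$. $\square$

The next two propositions form a quantitative version of Theorem 1. In both, $P_1,P_2\in\mathcal P$ and $\tau\ge\log n$, and we assume

$$|M_\tau^{P_1}-M_\tau^{P_2}|\le n^{-1/10}\quad\text{on }[0,\tau^{-1}\log n]^2. \tag{3.3}$$

We write $K=\log n/\log(2+\tau/\log n)$.

**Proposition 1.** *There are constants $r_0\in(0,\gamma/8]$, $\delta>0$ and $K_0$ such that, if $K\ge K_0$, then*

$$|D(q,\theta)|\lesssim e^{-\delta K}\quad\text{for all complex }q,\theta\text{ with }|q|,|\theta|\le r_0.$$

**Proof.** Note that $K\ge K_0$ forces $n$ to be large and $\tau/\log n\le n^{1/K_0}$. Put $\rho=\varepsilon\tau^{-1}\log n\le\varepsilon$, with $\varepsilon$ a small constant.

*Step 1: a small real rectangle.* We have $\mathbb EV(0,\tau]=\tau\mathbb EY/\mu\lesssim\tau$. For small $\varepsilon$, Jensen's inequality therefore gives $M_\tau\ge n^{-1/20}$ on $[0,\rho]^2$. By (3.3), the logarithms of the two transforms differ there by at most $n^{-1/20}$.

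Stationarity gives $M_\tau(\theta,\theta)=M_{2\tau}(\theta,0)$. By Lemma 3(1) and $\tau\ge\log n$, in each model

$$\tau\Lambda(\theta)=\log\frac{M_\tau(\theta,\theta)}{M_\tau(\theta,0)}+O(n^{-\kappa}),\qquad\log\Gamma(\theta,\theta')=\log\frac{M_\tau(\theta,\theta')}{M_\tau(\theta,0)M_\tau(0,\theta')}+O(n^{-\kappa}).$$

Hence $|\Lambda_1-\Lambda_2|+|\Gamma_1-\Gamma_2|\lesssim n^{-\alpha}$ for arguments in $[0,\rho]$, where $\alpha>0$ is a constant.

With denominators cleared, (2.4) reads

$$\mu\,qq'\,(1-\Phi(q,\theta'))=\Gamma(\theta,\theta')\,(q'-q)\,(1-\Phi(q,0))(1-\Phi(0,\theta')).$$

Take $q=\Lambda_1(\theta)$, $q'=\Lambda_1(\theta')$ and $\Gamma=\Gamma_1$. The identity is then exact for $(\mu_1,\Phi_1)$, and holds up to $O(n^{-\alpha})$ for $(\mu_2,\Phi_2)$. Cross-multiplying and subtracting gives $|qq'D(q,\theta')|\lesssim n^{-\alpha}$.

For $\theta,\theta'\in[\rho/2,\rho]$ we have $|qq'|\asymp\rho^2$ by (3.2). If $K_0\ge4/\alpha$, then $\rho\gtrsim n^{-\alpha/4}$. Therefore

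$$|D|\lesssim n^{-\alpha/2}\quad\text{on }\mathcal R=\Lambda_1([\rho/2,\rho])\times[\rho/2,\rho]. \tag{3.4}$$

The rectangle $\mathcal R$ has sides $\asymp\rho$ and lies within $O(\rho)$ of the origin.

*Step 2: extrapolation.* The function $D$ is analytic and bounded on the bidisc $|q|,|\theta|\le\gamma/2$. Let $D_d$ be its Taylor polynomial of total degree $d$. Cauchy's estimates on complex lines through the origin give

$$|D-D_d|\lesssim(2r/\gamma)^d\quad\text{for }|q|,|\theta|\le r\le\gamma/4. \tag{3.5}$$

By (3.4), $|D_d|\lesssim n^{-\alpha/2}+(C_1\rho)^d$ on $\mathcal R$.

Map $\mathcal R$ affinely onto $[-1,1]^2$, and expand $D_d$ in products of Chebyshev polynomials of degrees $i,j$ with $i+j\le d$. Each coefficient is at most $4\sup_{\mathcal R}|D_d|$ in modulus. The Chebyshev polynomial of degree $i$ is at most $(2|x|+1)^i$ in modulus at a complex point $x$. So on a bidisc of radius $r_0\ge\rho$,

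$$|D_d|\lesssim(d+1)^2\,(C_2r_0/\rho)^d\,\big(n^{-\alpha/2}+(C_1\rho)^d\big).$$

Here $C_1$ and $C_2\ge1$ come from (3.2) and do not depend on $\varepsilon$ or $r_0$.

Fix $r_0\le\gamma/8$ with $C_1C_2r_0\le1/4$, and take $\varepsilon\le r_0$. Choose

$$d=\Big\lfloor\frac{\alpha\log n}{2\log(4C_2r_0/\rho)}\Big\rfloor.$$

Then $d\gtrsim K$ if $K_0$ is large. Together with (3.5), the last bound gives $|D|\lesssim(d+1)^24^{-d}\lesssim2^{-d}$. $\square$

**Proposition 2.** *Under (3.3), $\|\psi_1-\psi_2\|_\infty\lesssim K^{-1/2}$.*

**Proof.** We may assume that $K$ exceeds a large constant. Let $p_j$ be the density of $P_j$, and put $h_j=\sum_{k\ge1}p_j^{*k}/k$.

*Step 1: reduction to $h_1-h_2$.* By Spitzer's identity, $S^*$ is compound Poisson under $P_j$. Its Lévy measure satisfies

$$\Pi_j(u,\infty)=\iint\mathbf 1_{\{y-ct>u\}}h_j(t,y)\,dt\,dy,\qquad u\ge0.$$

Let $X_s$ be compound Poisson with Lévy measure $s\Pi_1+(1-s)\Pi_2$. Then

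$$\frac d{ds}\mathbb P(X_s>u)=\mathbb E\big[(\Pi_1-\Pi_2)(u-X_s,\infty);\,X_s\le u\big].$$

Integration over $s\in[0,1]$ gives

$$\|\psi_1-\psi_2\|_\infty\le\sup_{u\ge0}|(\Pi_1-\Pi_2)(u,\infty)|. \tag{3.6}$$

*Step 2: mixed moments.* Fix $c'\in(0,c)$ such that $\mathbb E(c'T-Y)\ge\eta/2$ throughout $\mathcal P$. For a small constant $s_0>0$, the point $(q_*,\theta_*)=(c's_0,-s_0)$ lies in the bidisc of radius $r_0/2$, and $\Phi_j(q_*,\theta_*)\le1-\eta s_0/4$.

Choose a constant $r_1\le r_0/2$ so small that $\Phi_j(q_*-r_1,\theta_*-r_1)\le1-\eta s_0/8$, and that $|1-\Phi_j(q,0)|$ and $|1-\Phi_j(0,\theta)|$ are $\asymp1$ on the bidisc $\mathcal B$ of radius $r_1$ about $(q_*,\theta_*)$. This is possible because the transforms are uniformly Lipschitz there.

On $\mathcal B$ we have $|\Xi_j|\asymp1$. By Proposition 1, $\log(\Xi_1/\Xi_2)$ is analytic on $\mathcal B$ and is $O(e^{-\delta K})$. By (2.2), it differs from $\log(1-\Phi_1)-\log(1-\Phi_2)$ by a function of $q$ plus a function of $\theta$. Moreover, $-\log(1-\Phi_j)$ is the Laplace transform of $h_j$.

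Put $h=e^{-q_*t-\theta_*y}(h_1-h_2)$. Cauchy's estimates for the mixed derivatives at $(q_*,\theta_*)$ give

$$\Big|\iint t^iy^jh(t,y)\,dt\,dy\Big|\lesssim e^{-\delta K}\,i!\,j!\,r_1^{-i-j},\qquad i,j\ge1. \tag{3.7}$$

The function $p_je^{-(q_*-r_1)t-(\theta_*-r_1)y}$ is bounded and has mass at most $1-\eta s_0/8$. Summing its convolution powers shows that

$$|h(t,y)|\lesssim e^{-r_1(t+y)}. \tag{3.8}$$

*Step 3: square-root coordinates.* On $\mathbb R^2$ let $\tilde h(x_1,x_2)=|x_1x_2|\,h(x_1^2,x_2^2)$. It is bounded and has Gaussian tails, by (3.8). Expand the cosines below in power series, and use (3.7) and $i!/(2i)!\le1/i!$. For real $\xi,\zeta$ this gives

$$\Big|\int_{\mathbb R^2}(1-\cos\xi x_1)(1-\cos\zeta x_2)\,\tilde h\Big|\lesssim e^{-\delta K+(\xi^2+\zeta^2)/r_1}. \tag{3.9}$$

With $\Omega^2=\delta r_1K/16$, the right side is at most $e^{-\delta K/2}$ for $|\xi|,|\zeta|\le2\Omega$.

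For $u\ge0$ we have $(\Pi_1-\Pi_2)(u,\infty)=\int_{\mathbb R^2}G\tilde h$, where

$$G(x_1,x_2)=e^{s_0(c'x_1^2-x_2^2)}\mathbf 1_{\{x_2^2-cx_1^2>u\}}\le e^{-\kappa(x_1^2+x_2^2)}.$$

The inequality uses $c'<c$. On each line parallel to an axis, the total variation of $G$ is at most four times its supremum on that line. Hence $\|G(\cdot+x)-G\|_1\lesssim|x|$, uniformly in $u$.

Let $\phi$ be an even Schwartz function with $\int\phi=1$, $\phi(0)\ne0$ and Fourier transform supported in $[-1,1]$. Let $G_\Omega$ be the convolution of $G$ with $\Omega^2\phi(\Omega x_1)\phi(\Omega x_2)$, and set

$$\Psi=G_\Omega\cdot\Big(1-\frac{\phi(\Omega x_1)}{\phi(0)}\Big)\Big(1-\frac{\phi(\Omega x_2)}{\phi(0)}\Big).$$

We have $\|G-G_\Omega\|_1\lesssim1/\Omega$. Also $\|G_\Omega-\Psi\|_1\lesssim1/\Omega$, because the integrals of $|G_\Omega|$ along lines parallel to the axes are bounded.

The function $\Psi$ is even in each variable and vanishes on both axes. Its Fourier transform $\mathcal F\Psi$ is bounded and supported in $[-2\Omega,2\Omega]^2$. Therefore

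$$\Psi(x_1,x_2)=\frac1{4\pi^2}\iint\mathcal F\Psi(\xi,\zeta)(1-\cos\xi x_1)(1-\cos\zeta x_2)\,d\xi\,d\zeta.$$

By (3.9),

$$\Big|\int G\tilde h\Big|\lesssim\Omega^{-1}+\Omega^2e^{-\delta K/2}\lesssim K^{-1/2},$$

and (3.6) completes the proof. $\square$

We can now prove the main result of this section.

**Theorem 2.** *There are $C$ and $n_0$, depending only on $b,\gamma,\eta,c$, such that for all $n\ge n_0$ and $\Delta\ge1$,*

$$\sup_{P\in\mathcal P}\mathbb E\sup_{u\ge0}|\widehat\psi(u)-\psi(u)|\le C\,r(n,\Delta).$$

**Proof.** The $i$th and $(i+j)$th terms of (2.9) are separated by a time $(j-2)\tau$, and $\tau\ge1$. By Lemma 3(2),

$$\operatorname{Var}\widehat M_\tau(\theta,\theta')\lesssim1/m\lesssim n^{-1}\log n.$$

Chebyshev's inequality and a union bound over $\mathcal G^2$ give

$$\mathbb P(\delta_n(P)>n^{-1/8})\lesssim n^{-1/2}\log n.$$

Outside this event, $M_\tau^{\widehat P}$ and $M_\tau^P$ differ by at most $3n^{-1/8}$ on $\mathcal G^2$. Both have partial derivatives of order at most $\tau$. They therefore differ by $O(n^{-1/8}\log n)$ on the whole square $[0,\tau^{-1}\log n]^2$, and (3.3) holds for large $n$.

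Proposition 2, (2.8) and the trivial bound $\|\widehat\psi-\psi\|_\infty\le1$ show that the error is $O(r(n,\Delta))$. The exceptional event contributes a smaller term. $\square$

For heavy-tailed claims we obtain consistency, without a rate. Let $\mathcal Q$ be the class of laws with $\mathbb E(cT-Y)\ge\eta$ and a density at most $e^{-\gamma t}\bar g(y)$, where $\int(1+y)\bar g(y)\,dy<\infty$.

**Proposition 3.** *Fix $\Delta>0$ and $P\in\mathcal Q$. Let $\widetilde P\in\mathcal Q$ minimize, to within $1/n$, the contrast*

$$\sum_{k\ge1}2^{-k}\int_{[0,1]^2}|\widehat M_{k\Delta}-M^Q_{k\Delta}|,$$

*where $\widehat M_{k\Delta}=0$ if $2k>n$. Then the ruin probability of $\widetilde P$ converges in probability to $\psi(u)$ for each $u>0$.*

**Proof.** The proof of Lemma 3(2) uses only the bound on the density of $T$, so it applies to $\mathcal Q$. The contrast at $P$ therefore tends to zero in probability, and so does

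$$\varrho(\widetilde P):=\sum_k2^{-k}\int_{[0,1]^2}|M_{k\Delta}^{\widetilde P}-M^P_{k\Delta}|.$$

The class $\mathcal Q$ is weakly compact, and $T,Y$ are uniformly integrable on it. The function $\varrho$ is weakly continuous by (2.5), since almost surely no claim falls on a block boundary. By the proof of Theorem 1(1), it vanishes only at $P$. Hence $\widetilde P\to P$ weakly in probability. The continuity theorem in Appendix A gives the result, since $\psi$ is continuous on $(0,\infty)$. $\square$

## 4. Lower bounds

By a change of currency we take $c=1$. Put $g_0(y)=e^{-y/4}/4$. The parameter $\lambda\le1/288$ will be fixed at a small absolute value. The first lemma separates two ruin probabilities, and the next two supply perturbations that are hard to detect.

**Lemma 4.** *Let $T$ and $Y$ be independent with densities $f(t)\le3\lambda e^{-\lambda t}$ and $g\le3g_0$. Then their law belongs to $\mathcal P(1,\lambda,1)$. For two such laws, let $H$ be the difference of the distribution functions of $Y-T$. Then*

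$$2\|\psi_1-\psi_2\|_\infty\ge|H(0)|-576\lambda\|H\|_\infty.$$

**Proof.** We have $\mathbb Ee^{(Y-T)/8}\le6\cdot24\lambda\le1/2$. Jensen's inequality gives $\mathbb E(T-Y)\ge1$, and the density bound in (3.1) is immediate. Markov's inequality gives $\psi(0)\le\sum_{k\ge1}(144\lambda)^k\le288\lambda$.

Let $H_j$ be the distribution function of $Y-T$, and $S_j^*$ the maximum of the random walk, in model $j$. Lindley's equation gives $1-\psi_j(0)=\mathbb EH_j(-S_j^*)$. Hence

$$\psi_2(0)-\psi_1(0)=\mathbb EH(-S_1^*)+\big[\mathbb EH_2(-S_1^*)-\mathbb EH_2(-S_2^*)\big].$$

The bracket is at most $\|\psi_1-\psi_2\|_\infty$ in modulus. The first term differs from $H(0)$ by at most $2\psi_1(0)\|H\|_\infty$. $\square$

**Lemma 5.** *For every sufficiently large integer $K$ there is a function $W$ on $[0,\infty)$, with $W(0)=0$, such that*

$$|W'|\le g_0/2,\qquad\int_0^\infty y^jW'(y)\,dy=0\quad(0\le j<K),\qquad\int_1^4|W|\asymp\int_0^\infty|W|\asymp K^{-1/2}.$$

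*The implied constants are absolute.*

**Proof.** Let $\omega^2=4K+3$. Let $\chi$ be $e^{-x^2/2}$ times the Hermite polynomial of degree $2K+1$, scaled so that $\chi'(0)=\omega$. Then $\chi(0)=0$ and $\chi''+(\omega^2-x^2)\chi=0$.

We bound $\chi$ by Sonin's argument (Szegő, 1975). The function $(\omega^2-x^2)\chi^2+\chi'^2$ has derivative $-2x\chi^2$, so it is at most $\omega^2$ for $x\ge0$. Thus $|\chi'|\le\omega$ on $[0,\omega]$, and $|\chi|\le\sqrt2$ for $x^2\le\omega^2/2$.

For $x\ge\omega$ we have $(\chi\chi')'\ge0$ and $\chi\chi'\to0$. Hence $\chi\chi'\le0$, and $\chi'^2$ decreases there. So $|\chi'|\le\omega$ everywhere, and $|\chi(x)|\le\omega x\le\sqrt2x^2$ for $x^2\ge\omega^2/2$. In all cases $|\chi(x)|\le2(1+x^2)$. Variation of constants then gives $\chi(x)=\sin\omega x+O(1/\omega)$ on $[0,2]$.

Set $W(y)=\varepsilon\omega^{-1}ye^{-y/2}\chi(\sqrt y)$, with $\varepsilon$ a small absolute constant. The estimates above give the first and third assertions.

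For $1\le j<K$, integrate by parts and substitute $y=x^2$. This turns $\int y^jW'$ into a multiple of $\int_{\mathbb R}x^{2j+1}e^{-x^2/2}\chi(x)\,dx$, which vanishes by orthogonality. The case $j=0$ follows from $W(0)=W(\infty)=0$. $\square$

**Lemma 6.** *Let $L\ge1$ be an integer and $\varepsilon=\Delta/(L+2)$. Let $a$ be supported on $[0,\varepsilon]$ with $|a|\le1$. Suppose that $a$ is orthogonal to $e^{-\lambda t}$, to $te^{-\lambda t}$ and to all polynomials of degree at most $2L+1$. Consider the stationary renewal process with waiting-time density $\lambda e^{-\lambda t}(1+a(t))$. Every vector of counts in the $n$ periods whose entries are all at most $L$ has exactly the same probability as under the Poisson process of rate $\lambda$.*

**Proof.** The waiting time has mean $1/\lambda$ and survival function $e^{-\lambda t}(1+\bar a(t))$, where

$$\bar a(t)=e^{\lambda t}\int_t^\infty\lambda e^{-\lambda s}a(s)\,ds.$$

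The function $\bar a$ is supported on $[0,\varepsilon]$. It is orthogonal to the same polynomials as $a$, by Fubini's theorem, because $e^{-\lambda s}\int_0^st^je^{\lambda t}dt$ is a polynomial of degree $j$ plus a multiple of $e^{-\lambda s}$.

Relative to the Poisson process, the empty configuration in $(0,n\Delta]$ has likelihood ratio one. A configuration $x_1<\dots<x_l$ has likelihood ratio

$$(1+\bar a(x_1))\prod_{i<l}(1+a(x_{i+1}-x_i))\,(1+\bar a(n\Delta-x_l)).$$

Expand the product. Each term other than $1$ marks a nonempty set of gaps, and it vanishes unless every marked gap has length at most $\varepsilon$. We show that each such term integrates to zero over the configurations with the given counts.

The points in a nonempty period cut it into at most $L+1$ pieces. A marked gap cannot cover a whole period. It is therefore either one piece or the union of two pieces in adjacent periods.

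The marked pieces in any one period have total length at most $(L+1)\varepsilon<\Delta$. So the term vanishes unless each nonempty period has a number $\nu\ge1$ of unmarked pieces. Integrating these out gives the factor

$$\frac{(\Delta-\text{total marked length})^{\nu-1}}{(\nu-1)!}.$$

This is a polynomial of degree at most $L$, and no constraint remains on the marked lengths.

Now integrate over one marked gap. If it is a single piece, we integrate $a$ or $\bar a$ against a polynomial of degree at most $L$. If it has two pieces, we obtain $\iint a(x+x')Q(x,x')\,dx\,dx'$ with $Q$ of degree at most $2L$. This is the integral of $a$ against a polynomial of degree at most $2L+1$. In both cases the result is zero. $\square$

Let $\mathfrak R_n(\Delta)=\inf_{\check\psi}\sup_{P\in\mathcal P}\mathbb E\|\check\psi-\psi\|_\infty$, where the infimum is over all estimators based on $Z_1,\dots,Z_n$.

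**Theorem 3.** *There are $b_0,\gamma_0,\eta_0>0$, depending only on $c$, such that the following hold for $b\ge b_0$, $\gamma\le\gamma_0$, $\eta\le\eta_0$ and all large $n$.*

(1) *There is a constant $C_0$ such that, uniformly in $\Delta\ge C_0\log n$,*

$$\mathfrak R_n(\Delta)\asymp r(n,\Delta).$$

(2) *For each fixed $\Delta\ge1$,*

$$\Big(\frac{\log\log n}{\log n}\Big)^3\lesssim\mathfrak R_n(\Delta)\lesssim(\log n)^{-1/2}.$$

*Both lower bounds hold already for the subclass in which $T$ and $Y$ are independent.*

**Proof.** The upper bounds are Theorem 2. For the lower bounds we apply the two-point bound of Appendix A to laws of the type in Lemma 4.

(1) We match moments of the claim laws, an idea used for compound Poisson processes by Duval (2014). Put $x=\Delta/\log n\ge C_0$ and

$$K=K_1+\lceil24\log n/\log(2+x)\rceil,$$

where the constant $K_1\ge3$ is large enough for Lemma 5. Take the claim densities $g_\pm=g_0\pm W'$. Both models have the waiting-time density

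$$f(t)=\frac{\lambda e^{-\lambda t}}{z_0}\Big(1+\frac\varsigma2\operatorname{sgn}W(t)\,\mathbf 1_{[1,4]}(t)\Big).$$

Here $z_0\in[1/2,3/2]$ is the normalizing constant, and $\varsigma=\pm1$ is the sign of $\int e^{-\lambda t}W(t)\,dt$.

Extend $W$ by zero to the negative axis. Then $H(y)=2\int f(t)W(y+t)\,dt$. By Lemma 5,

$$|H(0)|\gtrsim\lambda K^{-1/2},\qquad\|H\|_\infty\lesssim\lambda K^{-1/2},$$

with absolute constants. For a small fixed $\lambda$, Lemma 4 gives

$$\|\psi_+-\psi_-\|_\infty\gtrsim K^{-1/2}\gtrsim r(n,\Delta).$$

It remains to compare the laws of the data. Let $l=\lfloor\kappa\Delta\rfloor$ with $\kappa$ small. Since $\mathbb Ee^{\lambda T/2}$ and $\mathbb Ee^{\lambda R/2}$ are bounded,

$$\mathbb P(N(0,\Delta]<l)\le C^le^{-\lambda\Delta/2}\le e^{-\lambda\Delta/4}.$$

Given the claim dates, the period totals are independent, and their laws are convolution powers of $g_\pm$. The total variation distance between the laws of the data is therefore at most

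$$n\big(e^{-\lambda\Delta/4}+\|g_+^{*l}-g_-^{*l}\|_1\big). \tag{4.1}$$

Since $g_\pm\ge g_0/2$, their Fourier transforms satisfy

$$|\mathcal Fg_\pm(s)|\le\tfrac12(1+|\mathcal Fg_0(s)|)\le e^{-\kappa\min(1,s^2)}.$$

The vanishing moments and Taylor's formula give $|\mathcal Fg_+(s)-\mathcal Fg_-(s)|\le(4|s|)^K$. For $|s|\le1$ it follows that

$$|(\mathcal Fg_+)^l-(\mathcal Fg_-)^l|\le l\,(4|s|)^Ke^{-\kappa(l-1)s^2}\le l\,(CK/l)^{K/2}.$$

On $|s|>1$ this difference has $L^2$ norm $O(e^{-\kappa l})$. Each of $g_\pm^{*l}$ has mass at most $6^le^{-3l}\le e^{-l}$ beyond $24l$. The Cauchy–Schwarz inequality and Plancherel's identity now yield

$$\|g_+^{*l}-g_-^{*l}\|_1\lesssim K^{3/2}(CK/l)^{(K-3)/2}+e^{-\kappa l}.$$

We have $K\lesssim\log n$. If $C_0$ is large, then $CK/l\le x^{-1/2}$ and $\log x\ge\frac12\log(2+x)$. Hence $(CK/l)^{(K-3)/2}\le n^{-3}$. After a further increase of $C_0$, the bound (4.1) tends to zero uniformly in $\Delta\ge C_0\log n$. This proves (1).

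(2) Let $L=\lceil2\log n/\log\log n\rceil$, and take $n$ so large that $\varepsilon=\Delta/(L+2)\le1$. The Hobby–Rice theorem gives a function $a$ as in Lemma 6 that takes the values $\pm1$ on $[0,\varepsilon]$ and has at most $2L+4$ sign changes there.

Compare the waiting-time densities $\lambda e^{-\lambda t}(1+a(t))$ and $\lambda e^{-\lambda t}$, with a common claim density. By Lemma 6, the laws of the counts, and hence of the data, are at total variation distance at most

$$n(\lambda\Delta)^{L+1}/(L+1)!\longrightarrow0.$$

The difference of the two waiting-time distribution functions is $F(t)=\int_0^t\lambda e^{-\lambda s}a(s)\,ds$, which is supported on $[0,\varepsilon]$. On each of at most $2L+5$ subintervals it is monotone, with slope at least $\lambda/2$ in modulus. A subinterval of length $\ell$ contributes at least $\lambda\ell^2/8$ to $\|F\|_1$. Hence

$$\|F\|_1\ge\frac{\lambda\varepsilon^2}{8(2L+5)}\gtrsim L^{-3}.$$

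Take the common claim density $g$ proportional to $g_0(1+\frac\varsigma2\operatorname{sgn}F)$, where $\varsigma=\pm1$ is the sign of $\int g_0F$. Then $H(y)=-\int g(t)F(t-y)\,dt$. This gives $|H(0)|\gtrsim\|F\|_1$ with an absolute constant, and $\|H\|_\infty\le\|F\|_1$. For a small fixed $\lambda$, Lemma 4 yields $\|\psi_1-\psi_2\|_\infty\gtrsim L^{-3}$, which proves (2). $\square$

**Remark 3.** For these classes and any sequence $\Delta_n\ge1$, Theorems 2 and 3 show that uniformly consistent estimation is possible if and only if $\log\Delta_n=o(\log n)$. The two models in part (1) have the same arrival process. In that range of $\Delta$, therefore, being told the waiting-time law and every claim date would not improve the worst-case rate.

**Remark 4.** One of the two models in part (2) is compound Poisson. By Lindley's equation, the ruin probabilities in $\mathcal P$ are uniformly Lipschitz on $[0,\infty)$. A separation $\delta$ in the supremum norm thus gives a separation of order at least $\delta^{3/2}$ in $L^2$. Hence the polynomial $L^2$ rate of Zhang and Yang (2014) for the compound Poisson model cannot hold uniformly over renewal arrivals, whatever estimator is used.

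## Appendix A. Useful results

*Key renewal theorem* (Asmussen, 2003, Chapter V). Let $U$ be the renewal measure of a non-lattice law on $(0,\infty)$ with finite mean $\mu$. If $z$ is almost everywhere continuous and $|z(s)|\le Ce^{-\kappa s}$ on $[0,\infty)$, then $U*z$ is bounded and tends to $\mu^{-1}\int_0^\infty z$.

*Spitzer's identity* (Spitzer, 1956). For a random walk with negative mean, $\sum_k\mathbb P(S_k>0)/k<\infty$, and for $s\ge0$,

$$\mathbb Ee^{-sS^*}=\exp\Big(-\sum_{k\ge1}\frac1k\mathbb E\big[1-e^{-s\max(S_k,0)}\big]\Big).$$

*Continuity theorem* (Asmussen, 2003, Section X.6). Suppose that the step laws of a sequence of random walks are uniformly integrable and converge weakly to a continuous law with negative mean. Then their maxima converge in distribution to the maximum of the limiting walk.

*Hobby–Rice theorem* (Hobby and Rice, 1965). Given $d$ integrable real functions on an interval, there is a function with values $\pm1$ and at most $d$ sign changes that is orthogonal to all of them.

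*Two-point bound* (see Tsybakov, 2009, Chapter 2). If two models give laws of the data at total variation distance at most $1/2$, then every estimator has expected error at least $\|\psi_1-\psi_2\|/4$ in one of them, for any norm.

## References

[1] Albrecher, H., Teugels, J.L., 2006. Exponential behavior in the presence of dependence in risk theory. *Journal of Applied Probability* 43, 257–273.

[2] Asmussen, S., 2003. *Applied Probability and Queues*, Second Edition. Springer, New York.

[3] Asmussen, S., Albrecher, H., 2010. *Ruin Probabilities*, Second Edition. World Scientific, Singapore.

[4] Bøgsted, M., Pitts, S.M., 2010. Decompounding random sums: a nonparametric approach. *Annals of the Institute of Statistical Mathematics* 62, 855–872.

[5] Boudreault, M., Cossette, H., Landriault, D., Marceau, E., 2006. On a risk model with dependence between interclaim arrivals and claim sizes. *Scandinavian Actuarial Journal* 2006(5), 265–285.

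[6] Buchmann, B., Grübel, R., 2003. Decompounding: an estimation problem for Poisson random sums. *The Annals of Statistics* 31, 1054–1074.

[7] Comte, F., Duval, C., 2018. Statistical inference for renewal processes. *Scandinavian Journal of Statistics* 45, 164–193.

[8] Duval, C., 2013. Nonparametric estimation of a renewal reward process from discrete data. *Mathematical Methods of Statistics* 22, 28–56.

[9] Duval, C., 2014. When is it no longer possible to estimate a compound Poisson process? *Electronic Journal of Statistics* 8, 274–301.

[10] Frees, E.W., 1986. Nonparametric estimation of the probability of ruin. *ASTIN Bulletin* 16, 81–90.

[11] Glynn, P.W., Whitt, W., 1994. Large deviations behavior of counting processes and their inverses. *Queueing Systems* 17, 107–128.

[12] Hipp, C., 1989. Estimators and bootstrap confidence intervals for ruin probabilities. *ASTIN Bulletin* 19, 57–70.

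[13] Hobby, C.R., Rice, J.R., 1965. A moment problem in $L_1$ approximation. *Proceedings of the American Mathematical Society* 16, 665–670.

[14] Neumann, M.H., Reiß, M., 2009. Nonparametric estimation for Lévy processes from low-frequency observations. *Bernoulli* 15, 223–248.

[15] Pitts, S.M., 1994. Nonparametric estimation of the stationary waiting time distribution function for the GI/G/1 queue. *The Annals of Statistics* 22, 1428–1446.

[16] Sparre Andersen, E., 1957. On the collective theory of risk in case of contagion between claims. *Transactions of the XVth International Congress of Actuaries* 2, 219–229.

[17] Spitzer, F., 1956. A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society* 82, 323–339.

[18] Stone, C., 1965. On moment generating functions and renewal theory. *The Annals of Mathematical Statistics* 36, 1298–1301.

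[19] Szegő, G., 1975. *Orthogonal Polynomials*, Fourth Edition. American Mathematical Society, Providence.

[20] Tsybakov, A.B., 2009. *Introduction to Nonparametric Estimation*. Springer, New York.

[21] Zhang, Z., Yang, H., 2014. Nonparametric estimation for the ruin probability in a Lévy risk model under low-frequency observation. *Insurance: Mathematics and Economics* 59, 168–177.
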